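**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# A Monotone-Sequence Proof of the Convergence Theorem for a Least-Distance Programming Procedure

**Abstract.** We give a short, self-contained proof of Xue's convergence theorem for the least-distance procedure of Bazaraa and Goode. We assume a continuously differentiable objective, projected-gradient directions, and bounded feasible steps that satisfy Armijo's inequality. The three parts of the theorem follow from one monotone quantity, without a summability argument or a lemma on quasi-Fejér sequences. We also reprove the consequences for second-order points and for quasiconvex and pseudoconvex objectives. The claims that limits are Kuhn-Tucker or optimal points need, in addition, a backtracking search whose trial steps do not degenerate.

**Key Words.** Linear constraints, gradient projection, Armijo's rule, Lyapunov functions, quasiconvex functions, global convergence.

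## 1. Introduction

Let $f$ be continuously differentiable on $\mathbb R^n$. The problem studied here is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax=a,\quad Bx\le b. \tag{1}$$

Its feasible set is $R$, and its solution set is $R^*$. A point $\bar x\in R$ is a Kuhn-Tucker point if $\nabla f(\bar x)^T(y-\bar x)\ge0$ for all $y\in R$. By Farkas' lemma, this agrees with the definition by multipliers.

The procedure of Bazaraa and Goode (Ref. 1) projects a gradient step on the polyhedron given by the equalities and the nearly binding inequalities, and then performs an Armijo search. Xue (Ref. 2) dispensed with their bounds on the variables and proved the result stated below as Theorem 2.2. Related theorems for steepest descent and gradient projection appear in Refs. 3–8.

The proofs known to us have three stages. First, the growth of $\|x_k-y\|^2$ in one step is bounded by an error term. Next, the errors are shown to be summable. Finally, convergence is deduced from a lemma on quasi-Fejér sequences or from an estimate of the tails of the series. This is the pattern of Ref. 2, of Theorem 3.1 in Ref. 7, and of Corollary 8 in Ref. 8.

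Here, the first stage is one chain of inequalities, and the other two are not needed. We read the one-step bound as saying that

$$\|x_k-y\|^2+\kappa f(x_k)$$

does not increase, for a suitable constant $\kappa$. The three parts of the theorem are then three choices of $y$. The same quantity keeps the iterates near a second-order point, for which Ref. 2 relies on a further lemma of Ref. 1. No result of Ref. 1 or Ref. 2 is used in our proofs.

The contribution is this shorter argument, and its ingredients are known. The one-step bound is essentially Lemma 2.2 of Ref. 2, stated there without proof; compare also inequality (21) of Ref. 7. Potentials that combine distance and objective value are familiar from rate estimates (Ref. 9), and absorbing errors into a monotone sequence is a standard way to prove the quasi-Fejér lemma. Theorem 2.1 uses the usual Armijo argument, and Corollary 2.1 is akin to the capture theorem; see Ref. 10 for both. Theorem 2.3 uses the classical argument for second-order sufficiency (Ref. 11).

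**Remark 1.1.** The text of Ref. 1 was not available to us, so our description of the procedure rests on Ref. 2 and the standard form of Armijo's rule. For the main theorem we therefore allow any choice of nearly binding constraints, any Armijo constant, and any bounded steps. We have not checked the additional condition (C3) below against the trial-step formula of Ref. 1. It is used only through the conclusion of Theorem 2.1, which Refs. 1 and 2 give for the original procedure. Theorems 2.2 and 2.3 and Corollary 2.1 do not depend on it.

## 2. Convergence Properties of the Procedure

Fix $\sigma\in(0,1)$ and $x_1\in R$, and write $g_k=\nabla f(x_k)$. Throughout, the iterates satisfy the following two conditions.

**(C1)** The direction is $d_k=p_k-x_k$, where $p_k$ is the point nearest to $x_k-g_k$ in a closed convex set $R_k\supseteq R$. The procedure stops if $d_k=0$.

**(C2)** Otherwise, $x_{k+1}=x_k+t_kd_k\in R$, where $0<t_k\le2$ and

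$$f(x_{k+1})\le f(x_k)+\sigma t_k\,g_k^Td_k. \tag{2}$$

In Ref. 2, $R_k$ is obtained from $R$ by dropping the inequalities that are not nearly binding, and $t_k=(1/2)^{m_k}e_k\lambda_k$. Remark 2.2 shows that the bound $2$ may be replaced by any other.

The nearest point is characterized by $(x_k-g_k-p_k)^T(y-p_k)\le0$ for all $y\in R_k$. Hence,

$$d_k^T(p_k-y)\le g_k^T(y-p_k),\qquad y\in R. \tag{3}$$

The next condition is assumed only where it is named.

**(C3)** We have $t_k=2^{-m_k}s_k$, where $x_k+s_kd_k\in R$ and $m_k$ is the least nonnegative integer for which (2) holds. The trial steps $s_k>0$ are bounded away from zero along every subsequence on which $x_k$ is bounded and $g_k^Td_k$ is bounded away from zero.

The numbering of the theorems below matches that of Ref. 2.

**Theorem 2.1.** If $d_k=0$, then $x_k$ is a Kuhn-Tucker point. If the procedure never stops and (C3) holds, then every accumulation point of $\{x_k\}$ is a Kuhn-Tucker point.

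**Proof.** The first claim is (3) with $d_k=0$. For the second, take $y=x_k$ in (3) to get

$$\|d_k\|^2\le-g_k^Td_k. \tag{4}$$

Thus, $\|d_k\|\le\|g_k\|$, and $f(x_k)$ decreases by (2). Given an accumulation point $\bar x$, we have $f(x_k)\to f(\bar x)$, and we may pass to a subsequence on which $x_k\to\bar x$ and $d_k\to\bar d$. If $\bar d=0$, the limit of (3) is the Kuhn-Tucker condition.

Suppose that $\bar d\ne0$. Then $\nabla f(\bar x)^T\bar d<0$ by (4), so (2) forces $t_k\to0$ along the subsequence. By (C3), the step $2t_k$ was tried and rejected for all large $k$ in the subsequence. The mean-value theorem gives a point $\xi_k$ between $x_k$ and $x_k+2t_kd_k$ with

$$\nabla f(\xi_k)^Td_k>\sigma g_k^Td_k.$$

In the limit, $(1-\sigma)\nabla f(\bar x)^T\bar d\ge0$, a contradiction. □

**Remark 2.1.** Condition (C3) holds for the natural trial steps. Suppose that $R_k$ retains the equalities and every inequality whose slack at $x_k$ is below a fixed $\delta>0$. The largest feasible step $\beta_k\le1$ is then at least $\min\{1,\delta/(\|B\|\,\|d_k\|)\}$. Since $\|d_k\|\le\|g_k\|$, the choice $s_k=\beta_k$ is admissible. So is $s_k=\min\{\beta_k,-g_k^Td_k/q_k\}$, for any curvature estimate $q_k>0$ that stays bounded when $x_k$ does.

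We turn to the main theorem, whose proof uses only (C2) and (3). Put $\kappa=2/\sigma$; the constant $6$ of Ref. 2 corresponds to $\sigma=1/3$. Define

$$V_k(y)=\|x_k-y\|^2+\kappa f(x_k).$$

**Lemma 2.1.** If $y\in R$ and $g_k^T(x_k-y)\ge0$, then $V_{k+1}(y)\le V_k(y)$.

**Proof.** Expand the square, and apply in turn (3), the hypothesis, and (2):

$$
\begin{aligned}
\|x_{k+1}-y\|^2-\|x_k-y\|^2&=2t_k\,d_k^T(p_k-y)-t_k(2-t_k)\|d_k\|^2\\
&\le 2t_k\,g_k^T(y-p_k)\;\le\;-2t_k\,g_k^Td_k\;\le\;\kappa\,[f(x_k)-f(x_{k+1})].\qquad\square
\end{aligned}
$$

**Theorem 2.2.** Let $\{x_k\}$ be an infinite sequence satisfying (C1) and (C2).

(i) The values $f(x_k)$ are strictly decreasing.

(ii) If $x^*$ is an accumulation point and $g_k^T(x_k-x^*)\ge0$ for all large $k$, then $x_k\to x^*$.

(iii) If $\|x_k\|\to\infty$ and some $\bar x\in R$ satisfies $g_k^T(x_k-\bar x)\ge0$ for all large $k$, then $f(x_k)\to-\infty$.

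**Proof.** (i) Lemma 2.1 with $y=x_k$ gives $\kappa[f(x_k)-f(x_{k+1})]\ge\|x_{k+1}-x_k\|^2>0$.

(ii) Take $y=x^*$, which lies in the closed set $R$. Both $V_k(x^*)$ and $\kappa f(x_k)$ are eventually monotone, and both tend to $\kappa f(x^*)$ along a subsequence. Hence, both converge to $\kappa f(x^*)$, and their difference $\|x_k-x^*\|^2$ tends to zero.

(iii) Take $y=\bar x$. Then $V_k(\bar x)$ is bounded above, so $\kappa f(x_k)=V_k(\bar x)-\|x_k-\bar x\|^2\to-\infty$. □

**Remark 2.2.** If we only know that $t_k\le T$ for some $T>2$, take $\kappa=T/\sigma$. By (4), the term $-t_k(2-t_k)\|d_k\|^2$ in Lemma 2.1 is at most $-(T-2)t_kg_k^Td_k$. The lemma therefore still holds, and all the other proofs are unchanged.

We next treat second-order points.

**Definition 2.1.** A Kuhn-Tucker point $\bar x$ satisfies the second-order conditions if $f$ has a second derivative $H$ at $\bar x$ and $u^THu>0$ for every unit vector $u$ such that

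$$\nabla f(\bar x)^Tu\le0,\qquad Au=0,\qquad B_iu\le0\ \text{ whenever } B_i\bar x=b_i. \tag{5}$$

Here, $B_i$ denotes row $i$ of $B$.

**Theorem 2.3.** If $\bar x$ satisfies the second-order conditions, there is an $\epsilon>0$ such that $\nabla f(x)^T(x-\bar x)>0$ for all $x\in R$ with $0<\|x-\bar x\|\le\epsilon$.

**Proof.** Otherwise, there are feasible points $z_j=\bar x+r_ju_j$, with $r_j\downarrow0$ and unit vectors $u_j\to u$, such that

$$0\ge\nabla f(z_j)^Tu_j=\nabla f(\bar x)^Tu_j+r_j\,[u^THu+o(1)].$$

Letting $j\to\infty$, and using the feasibility of $z_j$, we see that $u$ satisfies (5). But $\nabla f(\bar x)^Tu_j\ge0$ by the Kuhn-Tucker condition. Dropping this term and dividing by $r_j$ gives $u^THu\le0$, a contradiction. □

**Corollary 2.1.** If an accumulation point $\bar x$ of $\{x_k\}$ satisfies the second-order conditions, then $g_k^T(x_k-\bar x)\ge0$ for all large $k$, and $x_k\to\bar x$.

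**Proof.** Put $W_k=V_k(\bar x)-\kappa f(\bar x)$. Since $f(x_k)\downarrow f(\bar x)$, we have $W_k\ge\|x_k-\bar x\|^2$. Whenever $W_k\le\epsilon^2$, Theorem 2.3 therefore gives $g_k^T(x_k-\bar x)\ge0$, and Lemma 2.1 gives $W_{k+1}\le W_k$. As $W_k\to0$ along a subsequence, $W_k\le\epsilon^2$ holds for some $k$, and hence for all later $k$. Now apply Theorem 2.2(ii). □

Finally, suppose that $f$ is quasiconvex or pseudoconvex on $R$. In either case, for $x,y\in R$,

$$f(y)<f(x)\ \Longrightarrow\ \nabla f(x)^T(x-y)\ge0. \tag{6}$$

For quasiconvex $f$, differentiate $f(x+s(y-x))\le f(x)$ at $s=0^+$. For pseudoconvex $f$, use the contrapositive of the definition. Finite termination is covered by Theorem 2.1, so we consider only infinite sequences.

**Theorem 2.4.** Let $f$ be quasiconvex or pseudoconvex on $R$, and let $\{x_k\}$ be infinite.

(i) If $\{x_k\}$ has an accumulation point $\bar x$, then $x_k\to\bar x$. Under (C3), $\bar x$ is a Kuhn-Tucker point.

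(ii) If it has none, then $R^*=\emptyset$ and $f(x_k)\downarrow\inf_Rf$.

**Proof.** (i) We have $f(\bar x)<f(x_k)$ for every $k$. Apply (6), Theorem 2.2(ii), and Theorem 2.1.

(ii) Here, $\|x_k\|\to\infty$. If some $y\in R$ had $f(y)<f(x_k)$ for every $k$, then (6) and Theorem 2.2(iii) would give $f(x_k)\to-\infty$, which is absurd. Thus, each $y\in R$ satisfies $f(y)\ge f(x_k)>f(x_{k+1})$ for some $k$. This proves both claims. □

**Theorem 2.5.** Let $f$ be pseudoconvex on $R$, let $\{x_k\}$ be infinite, and assume (C3). Then $f(x_k)\downarrow\inf_Rf$. Moreover, $R^*\neq\emptyset$ if and only if $\{x_k\}$ is bounded, and in that case $\{x_k\}$ converges to a point of $R^*$.

**Proof.** By pseudoconvexity, Kuhn-Tucker points are optimal. Theorem 2.4 therefore leaves two possibilities. Either $x_k$ converges to a point of $R^*$, or else $\|x_k\|\to\infty$, $R^*=\emptyset$, and $f(x_k)\downarrow\inf_Rf$. The assertions hold in both cases. □
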